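\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Sharp Single-Spread Bounds in Multivariate Pairs Trading\\
with General Utility}
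\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare markets of mean-reverting spreads simultaneously for all finite
horizons and all nondecreasing utilities of consumption and terminal
wealth, concave or not. Let the interest rate be zero, and let the spreads
follow a nondegenerate multivariate Ornstein--Uhlenbeck process with
mean-reversion matrix $K$. Suppose that the eigenvalues of $K$ have
nonnegative real parts, $m\ge1$ of them positive. Then every investor does
at least as well as with the fraction $2^{-(m-1)/2}$ of the capital and a
single spread of speed $\tr K$ started at its mean. If the process is
reversible, the same single spread gives an upper bound, with an explicit
capital factor that equals one when the process starts at its mean. Both
factors are sharp. Thus, up to a constant factor in capital, all investors
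rank reversible markets by the trace of $K$. At zero interest, the value of
independent mean-reverting spreads started at their means is Schur-convex
in the speeds, and single-spread bounds also hold for a class of nonlinear
gradient drifts. For every nonnegative interest rate and every $K$, the
worst linear market with given real parts of the eigenvalues consists of
independent centered spreads started at zero.
\end{abstract}

\section{Introduction}\label{sec:introduction}

We study an investor who trades several mean-reverting spreads and ask how
much such a market is worth compared with a single spread. In the
Black--Scholes model with constant coefficients, the corresponding question
has an answer that does not depend on preferences. The squared Sharpe
ratios of independent assets add, and the whole market is equivalent to one
asset. We show that, at zero interest, the additive quantity for
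independent Ornstein--Uhlenbeck spreads is the speed of mean reversion. The
equivalence holds up to a constant factor in initial capital, and we find
the best factor.

For one spread and power utility, Boguslavsky and
Boguslavskaya~\cite{BB} solved the terminal-wealth problem.
Kozhevnikov~\cite{Kozhevnikov} solved the problem with consumption and
negative-power utility. He used a pathwise formula for the state-price
deflator to show that optimal wealth is bounded exactly when the interest
rate does not exceed the speed. That formula is our starting point, and
negative powers turn out to be the extremal utilities for our lower bound.

The closest work on several spreads is that of Boguslavskaya, Boguslavsky
and Muravey~\cite{BBM}. For power utility, zero interest and a diagonal
mean-reversion matrix, they reduced the problem to a matrix Riccati
equation. They argued that stronger correlation benefits the trader, and
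they proved that zero correlation is a local minimum of the value at the
mean \cite[Theorem~6.1]{BBM}. We prove that this minimum is global, for
every utility. For two spreads we also prove that the value is
nondecreasing in the absolute correlation. For two cointegrated stocks,
Angoshtari~\cite{Angoshtari} characterized the parameters for which all
power-utility problems have finite value. His condition is the rank-one
case of the symmetry condition in Theorem~\ref{thm:main}.

Kardaras and Robertson~\cite{KR} found the worst-case long-run growth rate
among ergodic models with a given covariance and invariant density. An
extension with stochastic factors is applied to pairs trading
in~\cite{Binkert}. Those results concern logarithmic growth as the horizon
tends to infinity, whereas ours hold on each finite horizon and for all
utilities at once.

Dybvig's pricing of payoff distributions~\cite{Dybvig} reduces the
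comparison of two complete markets to a stochastic order between their
deflators. For equal capital this is Blackwell's order on the pairs formed
by the physical and risk-neutral measures~\cite{Blackwell}. Inequalities
for all power utilities do not suffice to establish it, since they amount
to the weaker comparison of R\'enyi divergences; see~\cite{MPST}. We obtain
the order in three ways. Dependence between spreads is removed by
log-majorization of singular values. Speeds are added by showing that
certain differences of power moments are Laplace transforms of positive
measures. Nonlinear drifts are compared with a Bessel equation after a time
change.

Section~\ref{sec:model} describes the markets and states the results.
Section~\ref{sec:order} develops the comparison of deflators.
Sections~\ref{sec:dependence}, \ref{sec:speeds} and~\ref{sec:potentials}
carry out the three arguments, and Section~\ref{sec:main-proof} combines
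them and proves sharpness. Appendix~\ref{app:cm} contains a lemma on
complete monotonicity.

\section{Model and main results}\label{sec:model}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration
$(\mathcal F_t)$. A \emph{market} consists of a bank account with interest
rate $r\ge0$ and of $d$ spreads with dynamics
\begin{equation}\label{eq:S}
dS_t=\mu(S_t)\dd t+\sigma\dd W_t,\qquad S_0=s\in\R^d .
\end{equation}
Here $\mu$ is Lipschitz and $\sigma$ is a constant invertible matrix. Put
$\Sigma=\sigma\sigma^\top$. Holdings $a$ and a consumption rate $c\ge0$
generate the wealth
\[
dX_t=(rX_t-c_t)\dd t+a_t\cdot(dS_t-rS_t\dd t),\qquad X_0=x>0 .
\]
The control $(a,c)$ is \emph{admissible} on $[0,T]$ if it is predictable
and, almost surely, $\int_0^T(|a_t|^2+c_t)\dd t<\infty$ and $X\ge0$.

A \emph{criterion} consists of a horizon $T\in(0,\infty)$, a Borel function
$U_1:[0,T]\times[0,\infty)\to[-\infty,\infty)$ and a nondecreasing function
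$U_2:[0,\infty)\to[-\infty,\infty)$. The Bellman function is
\begin{equation}\label{eq:J}
J^*(x)=\sup_{(a,c)}\E\left[\int_0^TU_1(t,c_t)\dd t+U_2(X_T)\right].
\end{equation}
The supremum is over admissible controls, and the expectation is read as
$-\infty$ if $\E[\int_0^TU_1(t,c_t)^-\dd t+U_2(X_T)^-]=\infty$. The
\emph{linear criterion} has $U_1=0$ and $U_2(y)=y$. The
\emph{negative-power criteria} have $U_1=0$ and $U_2(y)=-y^{-\gamma}$ with
$\gamma>0$.

Unless a criterion is specified, \emph{an inequality between Bellman
functions is asserted for every criterion and every $x>0$}. The criterion
and the interest rate are the same on both sides.

The market is \emph{linear} if $\mu(y)=b-Ky$ with $b\in\R^d$ and a real
matrix $K$. We write $\kappa_1,\dots,\kappa_d$ for the real parts of the
eigenvalues of $K$, counted with multiplicity. A linear market is
\emph{reversible} if $K\Sigma$ is symmetric and $b=K\bar s$ for some
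$\bar s\in\R^d$.

Our reference markets consist of independent spreads:
$K=\diag(\kappa_1,\dots,\kappa_d)$, $\sigma=I$ and $b=s=0$. We denote their
Bellman functions by $J_{\kappa_1,\dots,\kappa_d}$. In particular, $J_k$
corresponds to one spread of speed $k$. We write $J_k^{(n)}$ for $n$
independent spreads, each of speed $k/n$.

\begin{theorem}\label{thm:main}
Consider a linear market with
\begin{equation}\label{eq:assumptions}
r=0,\qquad \kappa_1,\dots,\kappa_d\ge0,\qquad k:=\tr K>0,
\end{equation}
and let $m$ be the number of positive $\kappa_i$.
\begin{enumerate}
\item[\textup{(i)}] For all $b$, $s$ and $\sigma$,
\begin{equation}\label{eq:lower}
J^*(x)\ge J_k^{(m)}(x)\ge J_k\bigl(2^{-(m-1)/2}x\bigr).
\end{equation}
\item[\textup{(ii)}] If the market is reversible, then
\begin{equation}\label{eq:upper}
J^*(x)\le J_k(e^{v}x),\qquad
v:=\tfrac12(s-\bar s)^\top\Sigma^{-1}K(s-\bar s).
\end{equation}
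\item[\textup{(iii)}] In every reversible market, \eqref{eq:upper} is an
equality for the linear criterion. If also $s=\bar s$, then for each
$\theta\in(0,2^{(m-1)/2})$ there is a negative-power criterion for which
$J^*(x)<J_k(x/\theta)$.
\item[\textup{(iv)}] If $K\Sigma$ is not symmetric, then for the linear
criterion $J^*(x)=\infty$ on every horizon, while
$J_\kappa(x)=xe^{\kappa T/2}$ for every $\kappa>0$. Hence no choice of
speed and capital factor gives a bound of the form~\eqref{eq:upper}.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:trace}
Let two reversible markets, possibly of different dimensions,
satisfy~\eqref{eq:assumptions}. Denote their matrices by $K$, $\widetilde K$
and their Bellman functions by $J^*$, $\widetilde J^*$. There is a constant
$\theta>0$ such that $J^*(\theta x)\ge\widetilde J^*(x)$ for all criteria
and all $x>0$ if and only if $\tr K\ge\tr\widetilde K$.
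\end{corollary}

The proof uses three comparison theorems. The first one allows any
nonnegative interest rate and any real matrix $K$.

\begin{theorem}[Dependence between spreads]\label{thm:dependence}
Let $r\ge0$.
\begin{enumerate}
\item[\textup{(i)}] Every linear market satisfies
$J^*(x)\ge J_{\kappa_1,\dots,\kappa_d}(x)$.
\item[\textup{(ii)}] Let $d=2$, $K=\diag(\kappa_1,\kappa_2)$ and $b=s=0$.
Then $J^*(x)$ is a nondecreasing function of $|\rho|$, where
$\rho=\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}$.
\end{enumerate}
\end{theorem}

A vector \emph{weakly majorizes} another vector of the same length if, for
each $j$, the sum of its $j$ largest entries is at least the corresponding
sum for the other vector. It \emph{majorizes} the other vector if, in
addition, the total sums agree.

\begin{theorem}[Concentration of speed]\label{thm:majorization}
Let $r=0$. If $(\kappa_1,\dots,\kappa_d)\in[0,\infty)^d$ weakly majorizes
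$(\kappa_1',\dots,\kappa_d')\in[0,\infty)^d$, then
$J_{\kappa_1,\dots,\kappa_d}(x)\ge J_{\kappa_1',\dots,\kappa_d'}(x)$.
\end{theorem}

\begin{theorem}[Convex potentials]\label{thm:potential}
Let $r=0$, $\sigma=I$ and $\mu=-\nabla V$, where $V\in C^2(\R^d)$ is convex
and $\min V=0$. Suppose that
\begin{equation}\label{eq:V}
k_-\le\Delta V\le k_+,\qquad |\nabla V|^2\ge2\ell V
\end{equation}
for positive constants $k_-$, $k_+$, $\ell$. Put $n=\lceil k_-/\ell\rceil$.
Then
\[
J_{k_-}\bigl(2^{-(n-1)/2}x\bigr)\le J^{(n)}_{k_-}(x)\le J^*(x)
\le J_{k_+}\bigl(e^{V(s)}x\bigr).
\]
\end{theorem}

The second condition in~\eqref{eq:V} holds, for example, if the Hessian of
$V$ is at least $\ell I$.

\section{Comparison of deflators}\label{sec:order}

\subsection{Transfer of controls}

Define the market price of risk, the density process and the deflator by
\[
\vartheta_t:=\sigma^{-1}\bigl(\mu(S_t)-rS_t\bigr),\qquad
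Z:=\cE\left(-\int_0^\cdot\vartheta_t\cdot dW_t\right),\qquad
\xi_t:=e^{-rt}Z_t .
\]
On bounded time intervals, Gronwall's inequality gives
$|\vartheta_t|\le C(1+\sup_{u\le t}|W_u|)$. Hence $Z$ is a martingale by
the Bene\v s criterion \cite[Corollary~3.5.16]{KS}.

Replacing $S$ by $\sigma^{-1}S$ changes neither $Z$ nor the set of wealth
processes. In a linear market this \emph{normalization} replaces $\sigma$
by $I$ and $K$ by $\sigma^{-1}K\sigma$. The latter matrix is symmetric if
and only if $K\Sigma$ is.

We recall the budget characterization from the martingale
method~\cite{KLS,CH}.

\begin{lemma}\label{lem:budget}
Every admissible control satisfies
$\E[\xi_TX_T+\int_0^T\xi_tc_t\dd t]\le x$. Conversely, let $c\ge0$ be
predictable and let $\Gamma\ge0$ be $\mathcal F_T$-measurable, with
$\E[\xi_T\Gamma+\int_0^T\xi_tc_t\dd t]\le x$. Then there is an admissible
control $(a,c)$ with $X_T\ge\Gamma$.
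\end{lemma}

\begin{proof}
By the product rule,
$d(\xi X)+\xi c\dd t=\xi(\sigma^\top a-X\vartheta)\cdot dW$. Thus
$\xi X+\int_0^\cdot\xi c\dd t$ is a nonnegative local martingale, which
gives the inequality. For the converse, add a nonnegative constant to
$\Gamma$ so that the budget equals $x$, and write
\[
\E\left[\xi_T\Gamma+\int_0^T\xi_uc_u\dd u\,\Big|\,\mathcal F_t\right]
=x+\int_0^t\psi_u\cdot dW_u .
\]
Define $X$ by equating this martingale to
$\xi_tX_t+\int_0^t\xi_uc_u\dd u$. Then $X\ge0$, $X_T=\Gamma$, and $X$ is
the wealth for $\sigma^\top a=\psi/\xi+X\vartheta$.
\end{proof}

For positive integrable random variables we write
\[
Y\preceq Y'\quad\text{if}\quad
\E\min(Y,y)\le\E\min(Y',y)\ \text{ for all }y>0 .
\]
This is the increasing concave order. It depends only on the two laws and
is preserved by limits in probability. If $Y''>0$ is integrable and
independent of $Y$ and of $Y'$, then
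\begin{equation}\label{eq:product}
Y\preceq Y'\quad\Longrightarrow\quad Y''Y\preceq Y''Y',
\end{equation}
because $\min(Y''Y,y)=Y''\min(Y,y/Y'')$. Products of independent factors
can therefore be compared one factor at a time.

The next proposition applies Dybvig's rearrangement
argument~\cite{Dybvig} at each date.

\begin{proposition}\label{prop:transfer}
Let two markets with the same interest rate have density processes $Z$,
$\widetilde Z$ and Bellman functions $J^*$, $\widetilde J^*$. If $\theta>0$
and $Z_t\preceq\theta\widetilde Z_t$ for all $t>0$, then
$J^*(\theta x)\ge\widetilde J^*(x)$.
\end{proposition}

\begin{proof}
For $t>0$ put $\eta_t:=H_t(Z_t,W^1_t)$, where
\[
H_t(z,w):=\P(Z_t<z)+\P(Z_t=z,\ W^1_t\le w).
\]
Since $W_t^1$ has no atoms, $\eta_t$ is uniform on $(0,1)$. If $y$ is a
$p$-quantile of $Z_t$, $0<p<1$, then
$\{Z_t<y\}\subset\{\eta_t<p\}\subset\{Z_t\le y\}$ up to null sets. Let $C$
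be any event of probability $p$ in the second market. Since
$\min(\theta\widetilde Z_t,y)\le\theta\widetilde Z_t\one_C+y\one_{C^c}$,
\begin{equation}\label{eq:cheap}
\begin{split}
\E[Z_t\one_{\{\eta_t<p\}}]&=\E\min(Z_t,y)-y(1-p)\\
&\le\E\min(\theta\widetilde Z_t,y)-y(1-p)
\le\theta\,\E[\widetilde Z_t\one_C].
\end{split}
\end{equation}
The inequality between the outer terms is trivial for $p=0$. For $p=1$ it
follows by letting $y\to\infty$ in the definition of $\preceq$.

Take an admissible control with capital $x$ in the second market, with
consumption $\widetilde c$ and wealth $\widetilde X$. Define $c_0:=0$ and
\[
c_t:=\int_0^\infty\one_{\{\eta_t<\P(\widetilde c_t>u)\}}\dd u,\qquad
\Gamma:=\int_0^\infty\one_{\{\eta_T<\P(\widetilde X_T>u)\}}\dd u .
\]
Then $c_t$ has the law of $\widetilde c_t$, and $\Gamma$ has the law of
$\widetilde X_T$. Infinite values occur only on null sets and are replaced
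by zero. The process $c$ is predictable, being a Borel function of
$(t,Z_t,W^1_t)$.

Apply~\eqref{eq:cheap} with $C=\{\widetilde c_t>u\}$ and integrate in $u$.
This gives $\E[Z_tc_t]\le\theta\,\E[\widetilde Z_t\widetilde c_t]$.
Similarly, $\E[Z_T\Gamma]\le\theta\,\E[\widetilde Z_T\widetilde X_T]$. By
Lemma~\ref{lem:budget}, the capital $\theta x$ finances $c$ and a terminal
wealth of at least $\Gamma$ in the first market. The objective
in~\eqref{eq:J} depends only on the one-dimensional laws of consumption
and terminal wealth, and $U_2$ is nondecreasing. The assertion follows.
\end{proof}

\subsection{A Laplace transform criterion}

Let $\cM$ be the set of finite functions on $(0,1)$ of the form
$\alpha\mapsto\int_\R e^{-\alpha z}\,\nu(dz)$ with a nonnegative measure
$\nu$. It is closed under sums and products. By the continuity theorem for
moment generating functions, applied to the measures $e^{-z/2}\nu(dz)$, it
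is also closed under finite pointwise limits. In particular, it is closed
under convergent Riemann integrals with respect to a parameter. It contains
the exponentials $e^{c\alpha}$, $c\in\R$. By Bernstein's theorem, it
contains the restriction of every completely monotone function on
$(0,\infty)$.

For functions on $(0,1)$ we write
\[
f\sqsubseteq\widetilde f\quad\text{if}\quad
\frac{\widetilde f(\alpha)-f(\alpha)}{\alpha(1-\alpha)}\in\cM .
\]
This relation is transitive. It is preserved when both sides are multiplied
by an element of $\cM$. The following lemma is a transform version of the
characterization of Blackwell's order in~\cite[Theorem~3]{MPST}; here the
means need not be equal.

\begin{lemma}\label{lem:transform}
For positive integrable $Y$ and $Y'$, one has $Y\preceq Y'$ if and only if
$\E Y^{1-\alpha}\sqsubseteq\E(Y')^{1-\alpha}$.
\end{lemma}

\begin{proof}
Splitting the integral at $z=\log Y$ and using Tonelli's theorem gives
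\begin{equation}\label{eq:mellin}
\int_\R e^{-\alpha z}\,\E\min(Y,e^z)\dd z
=\frac{\E Y^{1-\alpha}}{\alpha(1-\alpha)},\qquad 0<\alpha<1 .
\end{equation}
Thus the quotient in the definition of $\sqsubseteq$ is the two-sided
Laplace transform of the continuous function
$\E\min(Y',e^z)-\E\min(Y,e^z)$. By uniqueness of the transform, the
quotient lies in $\cM$ exactly when this function is nonnegative.
\end{proof}

\section{Dependence between spreads}\label{sec:dependence}

\subsection{Gaussian densities}

Let $w$ be a standard Gaussian vector. For an invertible real matrix $A$
and a vector $\zeta$ of the same dimension, put
\[
Y(A,\zeta):=|\det A|\exp\left\{\tfrac12|w|^2-\tfrac12|Aw+\zeta|^2\right\}.
\]
We say that $A$ \emph{log-majorizes} $A'$ if the vector of logarithms of
the singular values of $A$ majorizes the corresponding vector for $A'$.

\begin{lemma}\label{lem:gaussian}
One has $Y(A,\zeta)\preceq Y(A,0)$. If $A$ log-majorizes $A'$, then
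$Y(A,0)\preceq Y(A',0)$.
\end{lemma}

\begin{proof}
By the singular value decomposition and the rotation invariance of $w$, the
variable $Y(A,\zeta)$ has the law of a product of independent scalar
variables $Y(a_i,\zeta_i')$. Here the $a_i$ are the singular values of $A$,
and $\zeta'$ is an orthogonal image of $\zeta$. By~\eqref{eq:product}, it
suffices to prove the first assertion for a scalar $a>0$.

In this case $Y(a,\zeta)$ is the density of $Q_\zeta=N(-\zeta/a,a^{-2})$
with respect to $P_0=N(0,1)$. Hence
\[
\E\min\bigl(Y(a,\zeta),y\bigr)=\min_C\bigl\{Q_\zeta(C)+yP_0(C^c)\bigr\},
\]
where $C$ ranges over Borel sets. For $\zeta=0$ the minimum is attained at
$C_0=\{w:ae^{(1-a^2)w^2/2}<y\}$. A translation cannot increase the centered
Gaussian measure of a symmetric interval; this is the scalar case of
Anderson's inequality~\cite{Anderson}. If $a\le1$, then $C_0$ is a
symmetric interval, possibly empty or unbounded, and we take $C=C_0$. The
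first term does not increase and the second is unchanged. If $a>1$, then
$C_0^c$ is a symmetric interval, and we take $C=C_0-\zeta/a$. Now the first
term is unchanged and the second does not increase. This proves the first
assertion.

A majorized vector can be reached, up to a permutation, by finitely many
steps that move two entries closer together and keep their sum
\cite[Lemma~2.B.1]{MOA}. For the second assertion it therefore suffices to
take $A=\diag(p,q)$ and $A'=\diag(p',q')$ with positive entries, where
\[
pq=p'q',\qquad c^2:=p^2+q^2-p'^2-q'^2\ge0 .
\]
The matrix $A''=\bigl(\begin{smallmatrix}p'&0\\c&q'\end{smallmatrix}\bigr)$
has the same determinant and Frobenius norm as $A$. It thus has the same
singular values, and $Y(A'',0)$ has the law of $Y(A,0)$. Moreover,
$Y(A'',0)$ is the product of $Y(p',0)$, evaluated at $w_1$, and
$Y(q',cw_1)$, evaluated at $w_2$. Applying the first assertion
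conditionally on $w_1$ gives $Y(A'',0)\preceq Y(A',0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dependence}}

Normalize the market so that $\sigma=I$, and fix $t>0$. We write
$Z_t(K,b,s)$ for the density at time $t$, and $Z_t(K):=Z_t(K,0,0)$.

\medskip\noindent\textit{Discretization.}
Let $h=t/n$ and $w_j=(W_{jh}-W_{(j-1)h})/\sqrt h$ for $1\le j\le n$.
Consider the Euler scheme
\[
S^n_0=s,\qquad S^n_j=S^n_{j-1}+h(b-KS^n_{j-1})+\sqrt h\,w_j ,
\]
and put $\vartheta^n_j=b-(K+rI)S^n_j$. The vector with blocks
$w_j+\sqrt h\,\vartheta^n_{j-1}$ equals $A_n(K)w+\zeta_n$. Here $\zeta_n$
is deterministic and vanishes if $b=s=0$. The matrix $A_n(K)$ is block
lower triangular, with blocks
\begin{equation}\label{eq:An}
A_n(K)_{jj}=I,\qquad
A_n(K)_{jl}=-h(K+rI)(I-hK)^{j-1-l},\quad l<j .
\end{equation}
Since $\det A_n(K)=1$,
\[
Y(A_n(K),\zeta_n)=\exp\Bigl\{-\sqrt h\sum_{j=1}^n\vartheta^n_{j-1}\cdot w_j
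-\frac h2\sum_{j=1}^n|\vartheta^n_{j-1}|^2\Bigr\}.
\]
The step process with values $\vartheta^n_{j-1}$ converges to $\vartheta$
in $L^2([0,t]\times\Omega)$. By the It\^o isometry, the last expression
converges to $Z_t(K,b,s)$ in probability. Lemma~\ref{lem:gaussian} now
gives, for real matrices $K$ and $K'$,
\begin{equation}\label{eq:criterion}
A_n(K)\text{ log-majorizes }A_n(K')\text{ for all }n
\quad\Longrightarrow\quad Z_t(K,b,s)\preceq Z_t(K').
\end{equation}

\medskip\noindent\textit{Triangular matrices.}
We need a block form of Weyl's inequality~\cite{Weyl}, together with
monotonicity in a parameter. Formula~\eqref{eq:An} also defines $A_n(K)$
for complex $K$. Its blocks are polynomials in $K$, so a unitary
conjugation of $K$ does not change the singular values of $A_n(K)$.

For a complex lower triangular matrix $\Theta$ and $z\in\mathbb C$, let
$\Theta(z)$ be the lower triangular matrix with entries
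$z^{j-l}\Theta_{jl}$, $j\ge l$. Then $\Theta(1)=\Theta$, and $\Theta(0)$ is
the diagonal part of $\Theta$. Conjugation by the unitary matrix
$\diag(e^{i\phi},\dots,e^{id\phi})$ takes $\Theta(z)$ to
$\Theta(e^{i\phi}z)$.

The product of the $j$ largest singular values of $A_n(\Theta(z))$ is the
operator norm of its $j$th exterior power. This exterior power is a
polynomial in $z$, and its norm depends only on $|z|$. By the maximum
principle, the norm is nondecreasing in $|z|$. The product of all singular
values equals one. Consequently,
\begin{equation}\label{eq:radial}
|z'|\le|z|\quad\Longrightarrow\quad
A_n(\Theta(z))\text{ log-majorizes }A_n(\Theta(z')).
\end{equation}

In part~(ii) we may take $\sigma$ to be the Cholesky factor of $\Sigma$,
since this amounts to an orthogonal transformation of $W$. The normalized
matrix is then
\[
\sigma^{-1}K\sigma=
\begin{pmatrix}\kappa_1&0\\(\kappa_2-\kappa_1)z&\kappa_2\end{pmatrix},
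\qquad z=\frac{\rho}{\sqrt{1-\rho^2}} .
\]
Thus~(ii) follows from~\eqref{eq:radial}, \eqref{eq:criterion} and
Proposition~\ref{prop:transfer}.

For part~(i), let $\Theta$ be a lower triangular Schur form of $K$. The
matrix $\Theta(0)$ is unitarily conjugate to a real block diagonal matrix
$K_0$. Each real eigenvalue of $K$ gives a scalar block of $K_0$. Each pair
of nonreal eigenvalues $\kappa\pm i\nu$ gives a block $\kappa I+\nu O$,
where $O$ is the rotation of $\R^2$ through a right angle.
By~\eqref{eq:radial} and~\eqref{eq:criterion},
$Z_t(K,b,s)\preceq Z_t(K_0)$. The variable $Z_t(K_0)$ is a product of
independent factors, one for each block.

\medskip\noindent\textit{Rotation blocks.}
By~\eqref{eq:product} and Proposition~\ref{prop:transfer}, it remains to
show that $Z_t(\kappa I+\nu O)\preceq Z_t(\kappa I)$ in dimension two. Let
$dS=-(\kappa I+\nu O)S\dd t+dW$, $S_0=0$, and put
\[
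B^1=\int_0^\cdot\frac{S_u}{|S_u|}\cdot dW_u,\qquad
B^2=\int_0^\cdot\frac{OS_u}{|S_u|}\cdot dW_u .
\]
Almost surely $S_u\ne0$ for almost every $u$, and $S_u\cdot OS_u=0$. By
L\'evy's theorem, $B^1$ and $B^2$ are independent Brownian motions. The
process $R=|S|^2$ satisfies
\[
dR=(2-2\kappa R)\dd t+2\sqrt R\dd B^1,\qquad R_0=0 .
\]
This equation has a unique strong solution, so $R$ is a functional of $B^1$
that does not involve $\nu$. We have
\[
Z_t(\kappa I+\nu O)
=\cE\Bigl((\kappa+r)\int_0^\cdot\sqrt R\dd B^1\Bigr)_t\;
\cE\Bigl(\nu\int_0^\cdot\sqrt R\dd B^2\Bigr)_t .
\]
The first factor is a functional of $B^1$ and has the law of
$Z_t(\kappa I)$. The second has conditional mean one given $B^1$. The
conditional Jensen inequality for $\min(\cdot,y)$ completes the proof.
\qed

\section{Addition of speeds}\label{sec:speeds}

In the rest of the paper $r=0$, except in Remark~\ref{rem:interest}.

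\subsection{One spread}

Let $Y_p$ denote the density at time $p\ge0$ for one spread of unit speed
started at zero. By Brownian scaling, the density at time $t$ for a spread
of speed $\kappa\ge0$ has the law of $Y_{\kappa t}$. In products such as
$Y_pY_q$, the factors are always taken independent. The density of a
reference market with nonnegative speeds then has the law of
$Y_{\kappa_1t}\cdots Y_{\kappa_dt}$.

For $0<\alpha<1$ put $\omega:=\sqrt\alpha$, and define the following
functions of $\alpha$:
\begin{align*}
g_p&:=\cosh\omega p+\omega\sinh\omega p,\qquad
G_p:=e^{(\alpha-\omega)p/2},\\
\Phi_p&:=\bigl(e^{-\omega p}g_p\bigr)^{-1/2}
=\left(\frac{1+\omega}2+\frac{1-\omega}2e^{-2\omega p}\right)^{-1/2},
\qquad \Phi_\infty:=\sqrt{\frac2{1+\omega}} .
\end{align*}
The moments of $Y_p$ are
\begin{equation}\label{eq:F}
F_p:=\E Y_p^{1-\alpha}=e^{\alpha p/2}g_p^{-1/2}=G_p\Phi_p .
\end{equation}
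This formula is equivalent to the known power-utility
solution~\cite{BB,Kozhevnikov}. To verify it, note that the law on $[0,p]$
of the spread with speed $\kappa$ has density
\[
L_\kappa=\exp\Bigl\{-\frac\kappa2(S_p^2-p)
-\frac{\kappa^2}2\int_0^pS_u^2\dd u\Bigr\}
\]
with respect to Wiener measure, and $Y_p=1/L_1$. Hence $F_p$ is the Wiener
expectation of $L_1^\alpha=L_\omega\exp\{(\omega-\alpha)(S_p^2-p)/2\}$. At
speed $\omega$, the variable $S_p$ is centered Gaussian with variance
$(1-e^{-2\omega p})/(2\omega)$, and~\eqref{eq:F} follows.

By its definition, $F_p\in\cM$. Therefore $g_p^{-1/2}\in\cM$.

\begin{lemma}\label{lem:cm}
Let $c\ge0$ and $0\le u\le p$. As functions of $\alpha\in(0,\infty)$,
\[
e^{-c\omega},\qquad\omega^{-c},\qquad(1+\omega)^{-c},\qquad
\frac{\sinh\omega u}{\omega g_p}
\]
are completely monotone. In particular, these functions and $G_p$ belong to
$\cM$.
\end{lemma}

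We prove this lemma in Appendix~\ref{app:cm}.

\subsection{Proof of Theorem~\ref{thm:majorization}}

Let $p=c+u$ and $q=c-u$ with $0\le u\le c$. The product formulas for
hyperbolic functions give
\[
g_pg_q=\frac{1+\alpha}2\cosh2\omega c+\omega\sinh2\omega c
+\frac{1-\alpha}2\cosh2\omega u .
\]
Only the last term depends on $u$. Differentiating
$F_pF_q=e^{\alpha c}(g_pg_q)^{-1/2}$, we obtain
\begin{equation}\label{eq:key}
-\frac{\partial_u(F_{c+u}F_{c-u})}{\alpha(1-\alpha)}
=\frac{e^{\alpha c}}2\cdot\frac{\sinh\omega(p-q)}{\omega g_p}
\cdot g_p^{-1/2}\cdot g_q^{-3/2}.
\end{equation}
Since $0\le p-q\le p$, each factor on the right belongs to $\cM$.
Integration in $u$ and Lemma~\ref{lem:transform} give
\[
Y_{c+u}Y_{c-u}\preceq Y_{c+u'}Y_{c-u'},\qquad 0\le u'\le u\le c .
\]
By~\eqref{eq:product} and \cite[Lemma~2.B.1]{MOA}, it follows that
\begin{equation}\label{eq:schur}
Y_{\kappa_1t}\cdots Y_{\kappa_dt}\preceq Y_{\kappa_1't}\cdots Y_{\kappa_d't},
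\qquad t>0,
\end{equation}
whenever $(\kappa_i)$ majorizes $(\kappa_i')$.

Under weak majorization, $(\kappa_i)$ majorizes some vector $(\kappa_i'')$
with $\kappa_i''\ge\kappa_i'$ for all $i$ \cite[5.A.9]{MOA}. The density
process is a martingale, so $Y_{\kappa_i''t}\preceq Y_{\kappa_i't}$ by
Jensen's inequality. Thus~\eqref{eq:schur} holds in this case too, and
Proposition~\ref{prop:transfer} proves the theorem.
\qed

\subsection{The capital factors}

\begin{proposition}\label{prop:capital}
For all $p_1,\dots,p_n,p,q\ge0$,
\begin{align}
Y_{p_1}\cdots Y_{p_n}&\preceq2^{(n-1)/2}\,Y_{p_1+\dots+p_n},
\label{eq:merge}\\
Y_p&\preceq e^{q/2}\,Y_{p+q}.\label{eq:extend}
\end{align}
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{eq:three}
\Phi_p\sqsubseteq\Phi_{p'}\quad(p\le p'\le\infty),\qquad
\Phi_\infty\sqsubseteq2^{(1-\alpha)/2},\qquad
1\sqsubseteq e^{(1-\alpha)q/2}G_q .
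\end{equation}
We have
$\partial_p\Phi_p=\frac12\omega(1-\omega)e^{-\omega p/2}g_p^{-3/2}$ and
$\alpha(1-\alpha)=\omega^2(1-\omega)(1+\omega)$. By Lemma~\ref{lem:cm},
\[
\frac{\partial_p\Phi_p}{\alpha(1-\alpha)}
=\frac{e^{-\omega p/2}g_p^{-3/2}}{2\omega(1+\omega)}\in\cM .
\]
Integration in $p$ gives the first relation.

By the same lemma, $\Phi_\infty=\int_{[0,\infty)}e^{-\alpha z}\nu(dz)$ for
all $\alpha>0$, with a nonnegative measure $\nu$. Taking $\alpha=1$ shows
that $e^{-z}\nu(dz)$ is a probability measure. Let $\log Y$ have this law.
Then $\E Y^{1-\alpha}=\Phi_\infty$, and letting $\alpha\downarrow0$ gives
$\E Y=\sqrt2$. Jensen's inequality yields $Y\preceq\sqrt2$, so the second
relation follows from Lemma~\ref{lem:transform}.

The third relation holds because
\[
\frac{e^{(1-\alpha)q/2}G_q-1}{\alpha(1-\alpha)}
=\frac1{\omega^2(1+\omega)}\int_0^{q/2}e^{(1-\omega)u}\dd u\in\cM .
\]

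We now multiply the relations~\eqref{eq:three} by elements of $\cM$. Since
$F_pG_q=G_{p+q}\Phi_p$, the first relation gives
$F_pG_q\sqsubseteq F_{p+q}$. The first two relations together give
$\Phi_q\sqsubseteq2^{(1-\alpha)/2}$. Hence
\begin{gather*}
F_pF_q=F_pG_q\Phi_q\sqsubseteq2^{(1-\alpha)/2}F_pG_q
\sqsubseteq2^{(1-\alpha)/2}F_{p+q},\\
F_p\sqsubseteq e^{(1-\alpha)q/2}F_pG_q\sqsubseteq e^{(1-\alpha)q/2}F_{p+q}.
\end{gather*}
By Lemma~\ref{lem:transform}, these are~\eqref{eq:merge} for $n=2$
and~\eqref{eq:extend}. Induction and~\eqref{eq:product}
give~\eqref{eq:merge} for all $n$.
\end{proof}

Taking $p_i=kt/n$ in~\eqref{eq:merge} and applying
Proposition~\ref{prop:transfer}, we obtain
\begin{equation}\label{eq:equal-speeds}
J_k^{(n)}(x)\ge J_k\bigl(2^{-(n-1)/2}x\bigr),\qquad k>0,\quad n\ge1 .
\end{equation}

\section{Convex potentials}\label{sec:potentials}

In this section we prove Theorem~\ref{thm:potential}. The Hessian of $V$ is
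positive semidefinite with trace at most $k_+$, so it is at most $k_+I$.
Thus $\nabla V$ is Lipschitz. Taylor's formula gives
$0\le V(y-\nabla V(y)/k_+)\le V(y)-|\nabla V(y)|^2/(2k_+)$, and therefore
\begin{equation}\label{eq:gradient}
2\ell V\le|\nabla V|^2\le2k_+V .
\end{equation}

\subsection{The time change}

We measure time by the accumulated squared market price of risk. Up to a
constant factor, this is the market time of~\cite{KP}. Put
\[
\tau_t:=\int_0^t|\nabla V(S_u)|^2\dd u,\qquad
N_t:=-\int_0^t\nabla V(S_u)\cdot dW_u .
\]
Then $Z_t=\exp\{-N_t-\tau_t/2\}$, and It\^o's formula gives
\begin{equation}\label{eq:ito}
V(S_t)=V(s)+\frac12\int_0^t\Delta V(S_u)\dd u-\tau_t-N_t .
\end{equation}
On $\{\tau_\infty<\infty\}$ the local martingale $N$ converges. Then
$V(S_t)\to\infty$ by~\eqref{eq:ito}, and~\eqref{eq:gradient} gives
$\tau_\infty=\infty$, a contradiction. Hence $\tau_\infty=\infty$ almost
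surely.

The set $\{\nabla V=0\}$ is convex. Its interior is empty because
$\Delta V>0$, so it has Lebesgue measure zero. By Girsanov's theorem, $S_t$
has a density for $t>0$. Thus, almost surely, the derivative of $\tau$ is
positive almost everywhere. The inverse function $\chi$ of $\tau$ is
therefore locally absolutely continuous, with
\begin{equation}\label{eq:chi}
\chi'(u)=|\nabla V(S_{\chi(u)})|^{-2}\quad\text{for almost every }u .
\end{equation}

By the Dambis--Dubins--Schwarz theorem \cite[Theorem~3.4.6]{KS},
$B(u):=N_{\chi(u)}$ is a Brownian motion in the filtration
$\mathcal G_u:=\mathcal F_{\chi(u)}$, and each $\tau_t$ is a stopping time
of this filtration. With $M(u):=\exp\{-B(u)-u/2\}$ we have
$Z_t=M(\tau_t)$. The process $\min(M,y)$ is a bounded supermartingale. For
finite $(\mathcal G_u)$-stopping times, optional stopping gives
\begin{equation}\label{eq:stopping}
\varrho\ge\varrho'\quad\Longrightarrow\quad M(\varrho)\preceq M(\varrho').
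\end{equation}

\subsection{Comparison with a Bessel equation}

\begin{lemma}\label{lem:bessel}
For each integer $n\ge1$, the equation
\begin{equation}\label{eq:bessel}
R_n(u)=\Lambda_n(u)-u-B(u)\ge0,\qquad
\Lambda_n(u)=\frac n4\int_0^u\frac{dz}{R_n(z)}<\infty,
\end{equation}
has a unique strong solution. The function $\Lambda_n$ increases strictly
and continuously from $0$ to $\infty$. For $p\ge0$, the variable
$M(\Lambda_n^{-1}(p/2))$ has the law of a product of $n$ independent copies
of $Y_{p/n}$.
\end{lemma}

\begin{proof}
Apply the preceding construction to $n$ independent spreads of unit speed,
that is, to $V(y)=|y|^2/2$ on $\R^n$ with $s=0$. By~\eqref{eq:ito}
and~\eqref{eq:chi}, the processes $R_n=V(S_\chi)$ and $\Lambda_n=n\chi/2$
form a weak solution of~\eqref{eq:bessel}. For this solution
$\Lambda_n^{-1}(p/2)=\tau_{p/n}$, so it has the stated properties.

If $R$ and $\widetilde R$ are two solutions driven by the same $B$, then
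$(R-\widetilde R)^2$ is locally absolutely continuous. Its derivative is
$\frac n2(R-\widetilde R)(1/R-1/\widetilde R)\le0$ almost everywhere. This
proves pathwise uniqueness. The Yamada--Watanabe theorem, in the form that
allows constraints on the solution~\cite{Kurtz}, gives strong existence and
uniqueness of the joint law of $(R_n,B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
Solve~\eqref{eq:bessel} with the Brownian motion $B$ of the given market.
The times $\Lambda_n^{-1}(p/2)$ are then finite $(\mathcal G_u)$-stopping
times. We use twice the following elementary fact. If $D$ is locally
absolutely continuous, $D(0)\le0$, and $D'\le0$ almost everywhere on
$\{D>0\}$, then $D\le0$.

\textit{Lower bound.}
Let $n=\lceil k_-/\ell\rceil$ and $D:=k_-\chi/2-\Lambda_n$.
By~\eqref{eq:ito} and $V(s)\ge0$, we have $V(S_\chi)\ge R_n+D$. On
$\{D>0\}$, \eqref{eq:gradient} gives $|\nabla V(S_\chi)|^2\ge2\ell R_n$.
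Almost everywhere on this set,
\[
D'=\frac{k_-}{2|\nabla V(S_\chi)|^2}-\frac n{4R_n}
\le\frac{k_-/\ell-n}{4R_n}\le0 .
\]
Thus $D\le0$. Evaluating at $u=\tau_t$ gives
$\tau_t\ge\Lambda_n^{-1}(k_-t/2)$, and hence
$Z_t\preceq M(\Lambda_n^{-1}(k_-t/2))$ by~\eqref{eq:stopping}.
Lemma~\ref{lem:bessel} and Proposition~\ref{prop:transfer} yield
$J^*(x)\ge J^{(n)}_{k_-}(x)$. The remaining lower bound
is~\eqref{eq:equal-speeds}.

\textit{Upper bound.}
Let $D:=\Lambda_1-V(s)-k_+\chi/2$. By~\eqref{eq:ito}, we have
$V(S_\chi)\le R_1-D$. On $\{D>0\}$, \eqref{eq:gradient} gives
$|\nabla V(S_\chi)|^2\le2k_+R_1$. Almost everywhere on this set,
\[
D'=\frac1{4R_1}-\frac{k_+}{2|\nabla V(S_\chi)|^2}\le0 .
\]
Thus $D\le0$, and $\tau_t\le\Lambda_1^{-1}(V(s)+k_+t/2)$.
By~\eqref{eq:extend}, Lemma~\ref{lem:bessel} and~\eqref{eq:stopping},
\[
Y_{k_+t}\preceq e^{V(s)}Y_{k_+t+2V(s)}\preceq e^{V(s)}Z_t .
\]
Proposition~\ref{prop:transfer} gives $J_{k_+}(e^{V(s)}x)\ge J^*(x)$.
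\end{proof}

\section{The single-spread bounds and their sharpness}\label{sec:main-proof}

We need the values for the two special criteria. For $r=0$,
\begin{align}
J^*(x)&=x/\essinf Z_T&&\text{if }U_1=0,\ U_2(y)=y,\label{eq:linear-value}\\
J^*(x)&=-x^{-\gamma}\bigl(\E Z_T^{1-\alpha}\bigr)^{1+\gamma}
&&\text{if }U_1=0,\ U_2(y)=-y^{-\gamma},\label{eq:power-value}
\end{align}
where $\alpha=1/(1+\gamma)$ and $x/0=\infty$. Both formulas follow from
Lemma~\ref{lem:budget}. In the first, the supremum is approached by payoffs
proportional to $\one_{\{Z_T<y\}}$ as $y\downarrow\essinf Z_T$. In the
second, H\"older's inequality gives
$\E Z_T^{1-\alpha}\le(\E Z_TX_T)^{1-\alpha}(\E X_T^{-\gamma})^\alpha$, with
equality when $X_T$ is proportional to $Z_T^{-\alpha}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The vector $(\kappa_1,\dots,\kappa_d)$ has sum $k$ and $m$ nonzero
entries. It therefore majorizes the vector with $m$ entries $k/m$ and $d-m$
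zeros. An independent spread of zero speed does not change the density
process. By Proposition~\ref{prop:transfer}, it does not change the Bellman
function either. Theorems~\ref{thm:dependence} and~\ref{thm:majorization}
give
\[
J^*(x)\ge J_{\kappa_1,\dots,\kappa_d}(x)\ge J_k^{(m)}(x),
\]
and~\eqref{eq:equal-speeds} completes the proof of~\eqref{eq:lower}.

(ii) Since $r=0$, we may replace $S$ by $\sigma^{-1}(S-\bar s)$. The new
process has unit diffusion matrix and drift $-\nabla V$, where
$V(y)=\frac12y^\top\sigma^{-1}K\sigma y$. The matrix $\sigma^{-1}K\sigma$
is symmetric with eigenvalues $\kappa_i\ge0$. Thus $V$ is convex,
and~\eqref{eq:V} holds with $k_-=k_+=k$ and with $\ell$ equal to the
smallest positive $\kappa_i$. The initial value of $V$ is $v$.
Theorem~\ref{thm:potential} gives~\eqref{eq:upper}.

(iii) In the coordinates of part~(ii), formula~\eqref{eq:ito} gives
\[
Z_T=\exp\Bigl\{-v-\frac{kT}2+V(S_T)
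+\frac12\int_0^T|\nabla V(S_t)|^2\dd t\Bigr\}.
\]
The sum of the last two terms is a nonnegative continuous functional of the
path. It is arbitrarily small on paths that move quickly along a segment to
the origin and stay there. The law of $S$ is equivalent to that of Brownian
motion with the same starting point, so it charges every neighborhood of
such a path. Hence $\essinf Z_T=e^{-v-kT/2}$. By~\eqref{eq:linear-value},
$J^*(x)=xe^{v+kT/2}$ for the linear criterion. As a special case,
$J_\kappa(x)=xe^{\kappa T/2}$ for $\kappa>0$. Thus~\eqref{eq:upper} is an
equality.

If $s=\bar s$, an orthogonal change of coordinates turns the normalized
market into the reference market with speeds $\kappa_i$. For a
negative-power criterion, \eqref{eq:power-value} and~\eqref{eq:F} give
\[
\left(\frac{J^*(x)}{J_k(x/\theta)}\right)^{\alpha}
=\frac{\prod_{i=1}^d\Phi_{\kappa_iT}}{\theta^{1-\alpha}\,\Phi_{kT}}
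\;\xrightarrow[T\to\infty]{}\;
\theta^{\alpha-1}\left(\frac2{1+\sqrt\alpha}\right)^{(m-1)/2}.
\]
As $\gamma\to\infty$, the last expression tends to $2^{(m-1)/2}/\theta>1$.
Choose first $\gamma$ and then $T$ so large that the ratio exceeds one.
Both Bellman functions are negative, so $J^*(x)<J_k(x/\theta)$.

(iv) Normalize the market so that $\sigma=I$. Then $K$ is not symmetric,
and after renumbering the coordinates we have $K_{12}>K_{21}$. Under the
measure with density $Z_T$, the process $S-s$ is a Brownian motion on
$[0,T]$. Moreover,
\[
-\log Z_T=\int_0^T(b-KS_t)\cdot dS_t-\frac12\int_0^T|b-KS_t|^2\dd t .
\]
For an integer $j\ge1$, consider the closed curve
\[
h(t)=\bigl(\sin(2\pi jt/T),\ 1-\cos(2\pi jt/T),\ 0,\dots,0\bigr).
\]
By the Cameron--Martin theorem, $S-s-h$ is a Brownian motion under a
measure $\Q_j$ equivalent to $\P$ on $\mathcal F_T$. We have $|h|\le2$ and
$\int_0^Th_1\dot h_2\dd t=-\int_0^Th_2\dot h_1\dd t=\pi j$. Therefore
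\[
\E_{\Q_j}[-\log Z_T]=-\int_0^TKh\cdot\dot h\dd t+O(1)
=\pi j(K_{12}-K_{21})+O(1),\qquad j\to\infty .
\]
Thus $-\log Z_T$ is not essentially bounded above. This means that
$\essinf Z_T=0$, and $J^*(x)=\infty$ by~\eqref{eq:linear-value}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trace}]
By Theorem~\ref{thm:main}(i),(ii), it suffices to consider two single
spreads with speeds $k=\tr K$ and $\widetilde k=\tr\widetilde K$. If
$k\ge\widetilde k$, then $J_k(x)\ge J_{\widetilde k}(x)$ by
Theorem~\ref{thm:majorization}. Conversely, suppose that
$J_k(\theta x)\ge J_{\widetilde k}(x)$ for all criteria.
By~\eqref{eq:power-value}, for fixed $\alpha\in(0,1)$ the ratio
$F_{kT}/F_{\widetilde kT}$ is bounded in $T$. Since
$1\le\Phi_p\le\sqrt2$ and $\alpha<\omega$, formula~\eqref{eq:F} forces
$k\ge\widetilde k$.
\end{proof}

\begin{remark}\label{rem:strict}
Assume~\eqref{eq:assumptions}, and let $K\Sigma$ be nonsymmetric. Then the
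inequality in Theorem~\ref{thm:dependence}(i) is strict for every
negative-power criterion. Indeed, the density $\widetilde Z_T$ of the
reference market is at least $e^{-kT/2}$, whereas $\essinf Z_T=0$. The
inequality $\E\min(Z_T,y)\le\E\min(\widetilde Z_T,y)$ is therefore strict
for small $y$. The claim follows from~\eqref{eq:mellin}
and~\eqref{eq:power-value}. In the model of~\cite{BBM}, with distinct speeds
and spreads started at their means, zero correlation is thus the unique
global minimizer for these criteria.
\end{remark}

\begin{remark}\label{rem:interest}
Theorem~\ref{thm:majorization} fails for $r>0$. Take $U_1=0$ and
$U_2=\log$. For positive speeds, the value of a reference market is
\[
\log x+rT+\frac12\E\int_0^T|\vartheta_t|^2\dd t
=\log x+rT+\frac18\sum_{i=1}^df(2\kappa_iT),
\]
where $f(p)=(1+q/p)^2(p-1+e^{-p})$ and $q=2rT$. As $p\to\infty$, we have
$f''(p)=2q(q-2)p^{-3}+O(p^{-4})$. If $0<rT<1$, then $f$ is strictly concave
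for large $p$. In that case this investor strictly prefers two large equal
speeds to two nearby unequal speeds with the same sum.
\end{remark}

\appendix

\section{Complete monotonicity}\label{app:cm}

\begin{proof}[Proof of Lemma~\ref{lem:cm}]
A Bernstein function is a nonnegative function on $(0,\infty)$ whose
derivative is completely monotone. If $f$ is completely monotone and $\psi$
is a positive Bernstein function, then $f\circ\psi$ is completely monotone
\cite[Chapter~3]{SSV}. Taking $\psi(\alpha)=\sqrt\alpha$ proves the
assertion for the first three functions.

The fourth function vanishes if $u=0$. For $0<u\le p$, write
\[
\frac{\sinh\omega u}{\omega g_p}
=\frac{\sinh\omega u}{\sinh\omega p}\cdot\frac1{\alpha+\omega\coth\omega p}.
\]
Let $B$ be a Brownian motion started at $u$, and let $\varrho$ be its exit
time from $(0,p)$. Optional stopping of the martingale
$e^{-\alpha t/2}\sinh\omega B_t$ shows that the first factor equals
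$\E[e^{-\alpha\varrho/2}\one_{\{B_\varrho=p\}}]$. It is therefore
completely monotone.

The partial fraction expansion of the hyperbolic cotangent gives
\[
\alpha+\omega\coth\omega p
=\alpha+\frac1p+\frac2p\sum_{j=1}^\infty\frac{\alpha}{\alpha+\pi^2j^2/p^2}.
\]
Each term is a Bernstein function, and so is the sum. Its reciprocal is
completely monotone. Since products of completely monotone functions are
completely monotone, the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Anderson}
T.~W. Anderson, The integral of a symmetric unimodal function over a
symmetric convex set and some probability inequalities,
\emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.

\bibitem{Angoshtari}
B.~Angoshtari, On the market-neutrality of optimal pairs-trading
strategies, arXiv:1608.08268.

\bibitem{Binkert}
B.~Binkert, D.~Itkin, P.~Mangers Bastian and J.~Teichmann, Stochastic
factors can matter: improving robust growth under ergodicity,
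arXiv:2512.24906.

\bibitem{Blackwell}
D.~Blackwell, Equivalent comparisons of experiments,
\emph{Ann. Math. Statist.} 24 (1953), 265--272.

\bibitem{BBM}
E.~Boguslavskaya, M.~Boguslavsky and D.~Muravey, Trading multiple mean
reversion, \emph{Int. J. Theor. Appl. Finance} 25 (2022). Theorem numbers
refer to arXiv:2009.09816.

\bibitem{BB}
M.~Boguslavsky and E.~Boguslavskaya, Arbitrage under power,
\emph{Risk} 17 (2004), no.~6, 69--73.

\bibitem{CH}
J.~C. Cox and C.-f. Huang, Optimal consumption and portfolio policies when
asset prices follow a diffusion process, \emph{J. Econom. Theory} 49
(1989), 33--83.

\bibitem{Dybvig}
P.~H. Dybvig, Distributional analysis of portfolio choice,
\emph{J. Business} 61 (1988), 369--393.

\bibitem{KLS}
I.~Karatzas, J.~P. Lehoczky and S.~E. Shreve, Optimal portfolio and
consumption decisions for a ``small investor'' on a finite horizon,
\emph{SIAM J. Control Optim.} 25 (1987), 1557--1586.

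\bibitem{KS}
I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic
Calculus}, 2nd ed., Springer, 1991.

\bibitem{KP}
C.~Kardaras and E.~Platen, Minimizing the expected market time to reach a
certain wealth level, \emph{SIAM J. Financial Math.} 1 (2010), 16--29.

\bibitem{KR}
C.~Kardaras and S.~Robertson, Ergodic robust maximization of asymptotic
growth, \emph{Ann. Appl. Probab.} 31 (2021), 1787--1819.

\bibitem{Kozhevnikov}
A.~Kozhevnikov, Optimal control in pairs trading with negative-power
utility, arXiv:2611.26568.

\bibitem{Kurtz}
T.~G. Kurtz, The Yamada--Watanabe--Engelbert theorem for general stochastic
equations and inequalities, \emph{Electron. J. Probab.} 12 (2007),
951--965.

\bibitem{MOA}
A.~W. Marshall, I.~Olkin and B.~C. Arnold, \emph{Inequalities: Theory of
Majorization and Its Applications}, 2nd ed., Springer, 2011.

\bibitem{MPST}
X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz, From Blackwell dominance in
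large samples to R\'enyi divergences and back again,
\emph{Econometrica} 89 (2021), 475--506. Theorem numbers refer to
arXiv:1906.02838.

\bibitem{SSV}
R.~L. Schilling, R.~Song and Z.~Vondra\v cek, \emph{Bernstein Functions:
Theory and Applications}, 2nd ed., De Gruyter, 2012.

\bibitem{Weyl}
H.~Weyl, Inequalities between the two kinds of eigenvalues of a linear
transformation, \emph{Proc. Nat. Acad. Sci. U.S.A.} 35 (1949), 408--411.

\end{thebibliography}

\end{document}
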